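# Who Responds and Who Benefits: Minimax Exponents for Rank Alignment in Smooth Encouragement Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted encouragement works best when the people who respond to a nudge are also the people whom treatment helps. Audits measure this alignment by the Spearman correlation between responsiveness and treatment efficacy, two conditional effects that are never observed. We determine the exponent at which it can be estimated from a randomized experiment with known assignment probabilities and bounded outcomes. We consider a smoothly trimmed population with $d\ge3$ covariates. The covariate density and both effects have Hölder smoothness $\alpha>1$, and the density, the responsiveness and the gradients of both effects are bounded away from zero. The minimax error is $n^{-\gamma+o(1)}$, where

$$\gamma=\min\Big\{\frac12,\ \frac{4\alpha}{4\alpha+d},\ \frac{\alpha(2\alpha-1)}{2\alpha+d}\Big\}.$$

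When $d<4\alpha\min(1,\alpha-1)$, our estimator is asymptotically linear, which gives confidence intervals for alignment gaps between groups whenever the limiting variance is positive. When the inequality is reversed, root-$n$ estimation is impossible, even if take-up behavior is known.

## 1. Introduction

Agencies, clinics and firms use individual data to decide who receives a reminder. A reminder acts in two steps: it moves a person into treatment, and treatment then changes the outcome. Zhou (2023) accordingly writes the effect of encouragement as the product of *responsiveness* $\kappa(X)$ and *efficacy* $\tau(X)$. A group's gain from targeting depends on how these factors line up. Zhou proposes to audit this through their Spearman correlation within each protected group.

**Example 1 (Benefit recertification).** In data on text reminders for food assistance (Homonoff and Somerville 2021), Zhou reports rank correlations between estimated responsiveness and estimated efficacy of $0.68$ for white recipients and $0.45$ for nonwhite recipients. This gap is part of the argument for redesigning outreach.

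It is not clear when data can support such a comparison. Both effects are estimated with noise, noise distorts correlations (Spearman 1904), and groups of different sizes have different amounts of it. Ranks add a further difficulty. They depend on the distribution functions of the two effects, and such functions cannot be estimated at the root-$n$ rate (Chen and Gao 2025).

We find the minimax exponent for this problem. We assume randomized encouragement with known probabilities, bounded outcomes, and a smoothly trimmed population with $d\ge3$ covariates. The density and the effects are $\alpha$-smooth with $\alpha>1$, the density and responsiveness are bounded below, and neither effect has a critical point. The exponent is

$$\gamma=\min\{1/2,\gamma_2,\gamma_3\},\qquad \gamma_2=\frac{4\alpha}{4\alpha+d},\qquad \gamma_3=\frac{\alpha(2\alpha-1)}{2\alpha+d}.\tag{1}$$

This has two consequences for auditing. First, with enough smoothness, alignment can be estimated at the root-$n$ rate even though the ranks cannot. The same method estimates the take-up disparity of score-based targeting, averaged over budgets.

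Second, the usual condition $\alpha>d/4$ for root-$n$ estimation is not sufficient. With three covariates the threshold is $\alpha=3/2$, twice the usual value. The cause is $\gamma_3$. Each effect can be located only to precision $\varepsilon=n^{-\alpha/(2\alpha+d)}$. Oscillations on that scale in two parts of the population can interact through the ranking. Their relative phase is undetectable, and it changes the correlation by about $\varepsilon^{2\alpha-1}$.

## 2. Related Work

**Encouragement policies and their audits.** The model, the alignment diagnostic and the practice of comparing groups across budgets are from Zhou (2023). That paper's statistical theory concerns policy learning, and it computes the diagnostic from fitted effects. We are not aware of earlier minimax results for the rank correlation between two unknown regression functions.

**Distributions and rankings of conditional effects.** Chernozhukov et al. (2018) study sorted effects, Levy et al. (2021) the variance of a conditional effect, and Munch and Gerds (2026) its distribution function. Bonvini et al. (2023) estimate its level sets. Yadlowsky et al. (2025) evaluate a prespecified ranking.

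The closest work is Chen and Gao (2025) and Chen et al. (2025), who also assume a nonvanishing gradient. For the mass above one threshold they obtain the rate $n^{-\alpha/(2\alpha+1)}$, which is optimal under sufficient smoothness. Alignment couples all thresholds of two unknown functions and has different rates.

**Nonlinear functionals.** The exponent $\min(1/2,\gamma_2)$ is classical for smooth integral functionals (Bickel and Ritov 1988, Birgé and Massart 1995). We use several established devices:

- truncation of higher-order terms across resolutions (Kerkyacharian and Picard 1996, Robins et al. 2008);
- separate folds for separate factors (Newey and Robins 2018);
- twicing kernels (Newey et al. 2004);
- moment-matching priors (Lepski et al. 1999).

The cubic form of Spearman's coefficient goes back to Hoeffding (1948). The new steps are to identify the order $2\alpha-1$ at which fine structure affects ranks, to control the higher-order terms down to that scale, and to construct matching hard instances.

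## 3. Encouragement model and identification

We observe $n$ independent copies of $O=(X,A,R,T,Y)$. These are the covariates $X\in\mathbb R^d$, a binary protected attribute, a binary recommendation, binary take-up, and the outcome.

**Assumption 1 (Randomized encouragement).** Given $(X,A)$, the recommendation is randomized with known probability $e(X,A)\in[1/L,1-1/L]$. Also, $|Y|\le1$.

Let $Z=(R-e)/\{e(1-e)\}$ and fix a group $a$. Define

$$\kappa(x)=\mathbb E[ZT\mid X=x,A=a],\qquad \tau(x)=\mathbb E[ZY\mid X=x,A=a]/\kappa(x).$$

Suppose recommendations have no direct effect on outcomes. Then $\tau$ is the conditional average treatment effect if treatment is unconfounded, and the conditional effect on compliers if take-up is monotone (Zhou 2023, Table 1). Our results hold under either reading.

The $C^\alpha$ norm of a function is the largest of the suprema of its derivatives of order less than $\alpha$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of its derivatives of order $\lceil\alpha\rceil-1$.

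**Assumption 2 (Smoothness and relevance).** On $[0,1]^d$ we have $P(X\in dx,A=a)=p_a(x)\,dx$. There, $p_a,\kappa,\tau$ have $C^\alpha$ norm at most $L$, and $p_a,\kappa\ge1/L$.

**Assumption 3 (Rankable effects).** On $[0,1]^d$, $|\nabla\kappa|\ge1/L$ and $|\nabla\tau|\ge1/L$.

Let $\mathcal P$ be the class of laws satisfying these assumptions. Baseline take-up and baseline outcomes need not be smooth, and the two gradients may be parallel.

Some condition like Assumption 3 is unavoidable. If $\kappa$ is an increasing function of $x_1$, the effects $\tau=\pm x_1/n$ have rank correlations $\pm1$ with it, and $n$ binary outcomes cannot distinguish them. The three-covariate stylized model of Zhou (2023) satisfies Assumptions 2 and 3 on the cube for every $\alpha$, with suitable $L$.

**The alignment parameter.** We trim by $\omega(x)=\prod_i\omega_0(x_i)$. Here $\omega_0:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function with compact support in $(0,1)$ that equals one on $[1/4,3/4]$. Only the lower bounds use the product form. Put

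$$d\mu=\omega p_a\,dx,\qquad m=\mu(\mathbb R^d),\qquad F(y)=\mu(\kappa\le y),\qquad G(z)=\mu(\tau\le z).$$

For a function $\Phi$ on $\mathbb R^2$, write $I(\Phi)=\int\Phi(\kappa,\tau)\,d\mu$, and let $(F\otimes G)(y,z)=F(y)G(z)$. The Spearman correlation of $\kappa(X)$ and $\tau(X)$ under $X\sim\mu/m$ is

$$\rho_a=12S/m^3-3,\qquad S=I(F\otimes G).$$

## 4. Audit: can alignment be measured?

### 4.1 Smoothness and dimension determine the attainable accuracy

**Theorem 1 (Minimax exponent).** *Let $d\ge3$ and $\alpha>1$, and let $\gamma$ be as in (1).*

*(i) For every $\gamma_0<\gamma$ there is an estimator with $\sup_{\mathcal P}\mathbb E|\hat\rho_a-\rho_a|\le Cn^{-\gamma_0}$.*

*(ii) If $L$ exceeds a constant depending on $(\alpha,d)$, then for all large $n$ every estimator satisfies*

$$\sup_{\mathcal P}\mathbb E|\hat\rho_a-\rho_a|\ge c\left\{n^{-1/2}+n^{-\gamma_2}+n^{-\gamma_3}(\log n)^{1-2\alpha}\right\}.$$

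*This remains true if the law of $(X,A,R,T)$ is known, recommendations have no direct effect, treatment is unconfounded, and take-up is monotone.*

Each of the three exponents governs a region. With $d_\alpha=4\alpha(2\alpha-3)/(5-2\alpha)$, the regions are as follows.

| Smoothness | $\gamma=1/2$ | $\gamma=\gamma_2<1/2$ | $\gamma=\gamma_3<1/2$ |
|---|---|---|---|
| $1<\alpha\le2$ | $d\le4\alpha(\alpha-1)$ | never | $d>4\alpha(\alpha-1)$ |
| $2<\alpha<5/2$ | $d\le4\alpha$ | $4\alpha<d\le d_\alpha$ | $d\ge d_\alpha$ |
| $\alpha\ge5/2$ | $d\le4\alpha$ | $d>4\alpha$ | never |

### 4.2 Inference on the gap between groups

Define

$$V_1(y)=\int G(\tau)\mathbb I\{\kappa>y\}\,d\mu,\qquad V_2(z)=\int F(\kappa)\mathbb I\{\tau>z\}\,d\mu,$$

and $\Phi^*(y,z)=F(y)G(z)+V_1(y)+V_2(z)$. Evaluating $\Phi^*$ and its derivatives at $(\kappa(X),\tau(X))$, set

$$\mathrm{IF}_a=\frac{12\,\omega(X)\mathbb I\{A=a\}}{m^3}\Big\{\Phi^*-\frac{3S}{m}+\partial_1\Phi^*\,(ZT-\kappa)+\partial_2\Phi^*\,\frac{Z(Y-\tau T)}{\kappa}\Big\}.$$

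The first two terms would be present if both effects were known. The last two account for learning responsiveness and efficacy.

**Theorem 2 (Root-$n$ inference).** *Let $\alpha>1$ and $3\le d<4\alpha\min(1,\alpha-1)$. Under Assumptions 1–3, Algorithm 1 below, with sufficiently small $\eta>0$, satisfies*

$$\hat\rho_a-\rho_a=\frac1n\sum_{i=1}^n\mathrm{IF}_a(O_i)+o_P(n^{-1/2}).$$

*The function $\mathrm{IF}_a$ has mean zero, and its variance $\sigma_a^2$ can be estimated consistently. If the assumptions also hold for the other group $a'$, then $\sqrt n\{(\hat\rho_a-\hat\rho_{a'})-(\rho_a-\rho_{a'})\}$ converges to $N(0,\sigma_a^2+\sigma_{a'}^2)$.*

Wald intervals for the gap are therefore asymptotically valid when this variance is positive.

### 4.3 Extension: take-up disparity across budgets

Let $p$ be the density of $X$, and let $\bar s(x)=\mathbb E[ZY\mid X=x]$ be the pooled encouragement score. In the population weighted by $\omega$, let $\Delta_T(B)$ be the take-up gap between groups when the top fraction $B$ by score is encouraged.

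**Corollary 1.** *Let $d\ge3$, $\alpha>1$ and Assumption 1 hold. On the cube, suppose that $p$, $\bar s$ and each group's $p_a\kappa$ have $C^\alpha$ norm at most $L$. Suppose also that $p$, $|\nabla\bar s|$ and each group's mass $m$ are at least $1/L$. Then $\int_0^1\Delta_T(B)\,dB$ can be estimated with error $O_P(n^{-\gamma_0})$ for every $\gamma_0<\gamma$. If $d<4\alpha\min(1,\alpha-1)$, it can be estimated with error $O_P(n^{-1/2})$.*

## 5. Estimation and its limits

Throughout, $D=2\alpha+d$ and $\varepsilon=n^{-\alpha/D}$.

### 5.1 Smoothing the ranks

Let $\tilde P_b$ be convolution on $\mathbb R$, at bandwidth $b$, with an even $C^\infty$ kernel supported in $[-1,1]$. The kernel has integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $P_b=2\tilde P_b-\tilde P_b^2$.

**Proposition 1 (Smoothing bias).** *Under Assumptions 2 and 3 with $\alpha>1$, for $0<b\le1$,*

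$$|S-I(P_bF\otimes P_bG)|\le Cb^{2\alpha-1}.$$

Smoothing can move a rank by $b^\alpha$, but it moves the correlation by much less. We take $b$ slightly above the precision of the fitted effects, which permits a Taylor expansion.

### 5.2 A higher-order estimator

The vector $U=\mathbb I\{A=a\}(1,ZT,ZY)$ satisfies $\mathbb E[Ug(X)]=\int gq\,dx$ for $g$ supported in the cube, where

$$q=(q_0,q_1,q_2)=p_a\,(1,\kappa,\kappa\tau).$$

Hence $I(\Phi)=\int\omega H_\Phi(q)\,dx$ with $H_\Phi(q)=q_0\Phi(q_1/q_0,q_2/q_1)$.

Let $K$ be a $C^\infty$ kernel on $\mathbb R^d$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Write $K_h=h^{-d}K(\cdot/h)$. Let $\hat q_h^j(x)$ be the average of $UK_h(x-X)$ over fold $j$.

All bandwidths are powers of two. The pilot is $\hat q=\hat q^0_{h_*}$ with $h_*\asymp(\log n/n)^{1/D}$. Its error decomposes as $q-\hat q=\sum_{h\le h_*}\delta_h$, where

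$$\delta_{h_*}=K_{h_*}*q-\hat q,\qquad \delta_h=(K_h-K_{2h})*q\quad(h<h_*).$$

Replacing each $K_h*q$ by $\hat q_h^j$ gives an estimate $\hat\delta_h^j$ that is unbiased given the pilot.

For a tuple $\mathbf h=(h_1,\dots,h_k)$, define its signal and noise levels

$$\beta(\mathbf h)=\prod_ih_i^\alpha,\qquad \sigma(\mathbf h)=h_{\min}^{d/2}\prod_i(nh_i^d)^{-1/2}.$$

We *keep* $\mathbf h$ if $\sigma(\mathbf h)\le\beta(\mathbf h)$. For each $k$, finitely many tuples are kept. Using folds $1,\dots,N$, and writing $\mathbb E_{n,1}$ for the average over fold 1, set

$$\hat I(\Phi)=\mathbb E_{n,1}\big[\omega\nabla H_\Phi(\hat q)\cdot U\big]+\sum_{k=2}^N\frac1{k!}\sum_{\mathbf h\text{ kept}}\int\omega\,\nabla^kH_\Phi(\hat q)\big[\hat\delta^1_{h_1},\dots,\hat\delta^k_{h_k}\big]\,dx.\tag{2}$$

This estimator is linear in $\Phi$. We apply it three times.

**Algorithm 1 (Alignment estimator).** The inputs are $\alpha$ and a small $\eta>0$.

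1. Set $N=\lceil1/\eta\rceil$, $b_0\asymp n^\eta\max(\varepsilon,n^{-1/3})$ and $\Lambda=P_{b_0}\mathbb I_{[0,\infty)}$.
2. Split the data into $3N+1$ equal folds. Use one for the pilot, and three disjoint sets of $N$ folds for copies $\hat I_1,\hat I_2,\hat I_3$ of (2).
3. Compute $\hat F(y)=\hat I_1(\Lambda(y-\cdot)\otimes1)$ and $\hat G(z)=\hat I_2(1\otimes\Lambda(z-\cdot))$.
4. Compute $\hat S=\hat I_3(\hat F\otimes\hat G)$, and average it over the cyclic relabelings of the folds.
5. Return $\hat\rho_a=12\hat S/\hat m^3-3$, where $\hat m$ is the sample mean of $\omega(X)\mathbb I\{A=a\}$.

Undefined quantities are set to zero. For Theorem 1 we clip the result to $[-1,1]$.

### 5.3 Why no estimator does better

Write $x=(u,v)$ with $v=x_d$. Let $X$ be uniform on the cube, and let $A,R$ be independent fair coins. With further independent uniform variables $\nu_1,\nu_2$, set

$$T(r)=\mathbb I\{\nu_1\le\tfrac14+r\kappa\},\quad Y(t)=\mathbb I\{\nu_2\le\tfrac14+t\tau\},\quad \kappa=\tfrac{1+x_1}4,\quad\tau=\tfrac f4.\tag{3}$$

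This model has every property listed in Theorem 1(ii), and only $f$ is unknown.

Let $Q=[1/4,1/2]\times[1/4,3/4]^{d-1}$. Fix a nonzero smooth $\zeta\ge0$ supported in $(1/2,3/4)\times(1/4,3/4)^{d-2}$. Let $\vartheta$ have small $C^\alpha$ norm and compact support in $(1/4,3/4)$. We define $f$ in two parts.

- Outside $Q$, $f$ solves $v=f+\zeta(u)\vartheta(f)$.
- Inside $Q$, $f-v$ is any function of small $C^\alpha$ norm that is supported in the interior and invariant under $x_1\mapsto3/4-x_1$.

**Proposition 2 (Alignment contains integral functionals).** *For large $L$ these laws belong to $\mathcal P$. There are constants $c_1,c_2>0$, and $c_\vartheta$ not depending on $f|_Q$, such that*

$$\rho_a=c_\vartheta-\int_Q\{c_1f+c_2\vartheta(f)\}\,dx.$$

The people outside $Q$ thus determine the scale on which the people inside are ranked. Taking $\vartheta$ to be zero, quadratic or oscillating gives the three lower bounds.

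## 6. Conclusion

In the smooth randomized model studied here, an alignment gap admits root-$n$ inference when $d<4\alpha\min(1,\alpha-1)$. Above that threshold it cannot be estimated at this rate, and perfect knowledge of take-up does not remove the obstacle.

Our bounds match in exponent but leave a factor $n^{o(1)}$ at and above the threshold. The estimator uses the value of $\alpha$, and we have not studied its performance in small samples. Two covariates, effects with critical points, and unknown assignment probabilities are not covered. In particular, we make no claim about the numbers in Example 1, where recipients opted into reminders.

---

**Appendix contents.**

- Appendix A: Proofs for the upper bound
- Appendix B: Proofs for inference and the extension
- Appendix C: Proofs for the lower bound

## Appendix A. Proofs for the upper bound

Fix a closed cube $\Omega\subset(0,1)^d$ whose interior contains the support of $\omega$. In Appendices A and B, $\lesssim$ hides constants and powers of $\log n$, uniformly over $\mathcal P$.

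### A.1 Smoothness of distribution functions

**Lemma 1.** *Let $f,w$ be bounded in $C^\alpha(\Omega)$, with $|\nabla f|\ge c$ and $w$ supported in a fixed compact subset of the interior. Then $t\mapsto\int w\,\mathbb I\{f\le t\}\,dx$ is bounded in $C^\alpha(\mathbb R)$, and its derivative has bounded support.*

*Proof.* Since $\alpha>1$, $\nabla f$ has a uniform modulus of continuity. A finite smooth partition of unity reduces the claim to a box on which one partial derivative, say in $v$, is bounded away from zero.

The inverse $v(u,t)$ of $v\mapsto f(u,v)$ is $C^\alpha$ in $t$, uniformly in $u$. By a change of variables, the derivative in question equals $\int w(u,v(u,t))\,|\partial_tv(u,t)|\,du$. The integrand, extended by zero, is bounded in $C^{\alpha-1}(\mathbb R)$. ∎

Thus $F,G,V_1,V_2$ are bounded in $C^\alpha$. Also, the part of the support of $\omega$ on which such an $f$ lies in an interval of length $b$ has volume $O(b)$.

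*Proof of Proposition 1.* The difference equals

$$I((F-P_bF)\otimes G)+I(F\otimes(G-P_bG))-I((F-P_bF)\otimes(G-P_bG)).$$

The last term is $O(b^{2\alpha})$. Since $1-P_b=(1-\tilde P_b)^2$ and the kernel is even, the first term is

$$-\int(F-P_bF)V_1'=-\int(F-\tilde P_bF)(V_1'-\tilde P_bV_1')=O(b^\alpha\cdot b^{\alpha-1}).$$

The second term is treated in the same way. ∎

### A.2 Estimating products of pilot errors

Apply Bernstein's inequality on a grid of polynomial size, and use the Lipschitz continuity of the kernel's derivatives between grid points. With probability at least $1-1/n$,

$$\sup_\Omega|\partial^j(\hat q-K_{h_*}*q)|\le Ch_*^{\alpha-|j|}\qquad\text{for }|j|\le N+\lceil\alpha\rceil+1.$$

We condition on a pilot in this event, and write $\|\cdot\|$ for the conditional $L^2$ norm of a random variable.

The pilot is then bounded in $C^\alpha(\Omega)$ by interpolation, and it converges to $q$ in $C^1$. Moreover $|q-\hat q|\lesssim\varepsilon$, and $|\partial^j\hat q|\le Ch_*^{1-|j|}$ for $1\le|j|\le N+1$. So Lemma 1 applies to $\hat\kappa=\hat q_1/\hat q_0$ and $\hat\tau=\hat q_2/\hat q_1$. Together with the moment conditions on $K$, the display also gives $|\partial^j\delta_h|\le Ch^{\alpha-|j|}$ for all $h\le h_*$ and $|j|\le N$.

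Define

$$\lambda_k=n^{-1/\{2\alpha+d(1-1/k)\}},\qquad r_k(\ell)=\min\{\varepsilon^{k-1}\ell^\alpha,\ \varepsilon^k\ell^{\alpha d/D},\ \lambda_k^{k\alpha}\}.$$

The function $r_k$ is nondecreasing. Its three branches meet at $\ell=\lambda_1$ and $\ell=\lambda_k$. Note that $\lambda_k^\alpha\le\varepsilon$.

Choose one coordinate of each factor in a tuple $\mathbf h$ of length $k\in[2,N]$. Let

$$e_{\mathbf h}=\mathbb I\{\mathbf h\text{ kept}\}\prod_i\hat\delta^i_{h_i}-\prod_i\delta_{h_i}.$$

**Lemma 2.** *Let $h=h_{\min}$ and $|j|\le N$. If $g$ is a function on $\Omega$, possibly random but independent of the folds in $e_{\mathbf h}$, then*

$$\Big\|\int g\,\partial^je_{\mathbf h}\Big\|\lesssim h^{-|j|}r_k(h)\Big(\mathbb E\int g^2\Big)^{1/2}.$$

*Proof.* Condition on $g$. For a discarded tuple, Leibniz's rule gives the bound with $\beta(\mathbf h)$ in place of $r_k(h)$. We show that for a kept tuple it holds with $\sigma(\mathbf h)$.

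Order the factors so that $h_k=h$, and consider one term of Leibniz's rule. The variable $U$ is bounded and vanishes off the group, and $p_a\le L$. Hence the covariance of $\partial^{j_i}\hat\delta^i_{h_i}$ between $x$ and $x'$ has absolute value at most $Ch_i^{-2|j_i|}c_i(x-x')$, where

$$c_i(x)=(nh_i^d)^{-1}\mathbb I\{|x|\le4h_i\}+n^{-1}.$$

By independence of the folds, the covariance of the product has absolute value at most

$$Ch^{-2|j|}\sum_{\emptyset\ne\mathcal S\subset\{1,\dots,k\}}\ \prod_{i\in\mathcal S}c_i(x-x')\prod_{i\notin\mathcal S}h_i^{2\alpha}.$$

On bounded sets $\int c_i\lesssim1/n$. Both $\sup c_i$ and $h_i^{2\alpha}$ are $\lesssim(nh_i^d)^{-1}$, the latter because $h_i\le h_*$.

If $k\in\mathcal S$, integrate $c_k$ and bound the other factors. If $k\notin\mathcal S$, integrate some $c_i$ with $i\in\mathcal S$ and use $h_k^{2\alpha}\lesssim(nh_i^d)^{-1}$. In both cases the summand has integral $\lesssim n^{-1}\prod_{i<k}(nh_i^d)^{-1}=\sigma(\mathbf h)^2$. Young's convolution inequality gives the claimed variance bound.

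It remains to show that $\min(\beta,\sigma)\lesssim r_k(h)$. We have $\beta\lesssim\varepsilon^{k-1}h^\alpha$ and

$$\min(\beta,\sigma)\le\beta^{d/D}\sigma^{2\alpha/D}=\varepsilon^kh^{\alpha d/D}.$$

If $h\le\lambda_k$, this is at most $\lambda_k^{k\alpha}$. If $h\ge\lambda_k$, then $\sigma\le n^{-k/2}\lambda_k^{-d(k-1)/2}=\lambda_k^{k\alpha}$. ∎

### A.3 Error on test functions of a given scale

Write $\hat I-I=E=E^{\rm lin}+E^{\rm rem}$, where $E^{\rm lin}$ is the centered sample mean in (2). Set

$$\Gamma_0(b)=\max_{2\le k\le N}\sup_{b\le\ell\le1}\frac{r_k(\ell)}{\ell^k},\qquad \Gamma(b)=\Gamma_0(b)+\frac{n^{-1/2}}b,\qquad W(b)=\max_{2\le k\le N}\frac{\lambda_k^{k\alpha}}{b^k}.$$

**Lemma 3.** *Let $b_0\le b\le b'\le1$. Let $\varphi,\psi$ be smooth functions, possibly random but jointly independent of the folds in $\hat I$. Suppose $\|\varphi^{(i)}(y)\psi^{(j)}(z)\|\le Mb^{-i}b'^{-j}$ for all $y,z$ and $i,j\le N+1$. Then*

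$$\|E^{\rm lin}(\varphi\otimes\psi)\|\lesssim Mn^{-1/2}/b,\qquad \|E^{\rm rem}(\varphi\otimes\psi)\|\lesssim M\{\Gamma_0(b)+W(b')+n^{-1}\}.$$

*If $\psi\equiv1$ and $\varphi$ is nonrandom and supported in an interval of length $O(b)$, then $\|E(\varphi\otimes1)\|\lesssim Mb^{1/2}\Gamma(b)$. The same bounds hold with the two coordinates exchanged.*

*Proof.* Let $\Phi=\varphi\otimes\psi$. Each entry of $\omega\nabla^kH_\Phi(\hat q)$ is a finite sum of terms $w\,\varphi^{(i)}(\hat\kappa)\psi^{(j)}(\hat\tau)$ with $i+j\le k$. Here $w$ is $\omega$ times a fixed smooth function of $\hat q$. The case $k=1$ and the variance formula for a sample mean give the first bound.

The function $H_\Phi$ is homogeneous of degree one, so $H_\Phi(\hat q)=\nabla H_\Phi(\hat q)\cdot\hat q$. The sample mean in (2) is therefore unbiased for the Taylor terms of orders zero and one. The Taylor remainder after order $N$ has norm $\lesssim M(\varepsilon/b_0)^{N+1}\lesssim M/n$. The rest of $E^{\rm rem}$ is a sum of terms

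$$\int w\,\varphi^{(i)}(\hat\kappa)\,\psi^{(j)}(\hat\tau)\,e_{\mathbf h}\,dx,\qquad i+j\le k.\tag{4}$$

Let $h=h_{\min}$. If $h\le b$, Lemma 2 bounds (4) by $Mb^{-k}r_k(h)\le M\Gamma_0(b)$.

If $h>b$, use the identity

$$\varphi^{(i)}(\hat\kappa)=\big(|\nabla\hat\kappa|^{-2}\nabla\hat\kappa\cdot\nabla\big)^i[\varphi(\hat\kappa)]$$

and integrate by parts $i$ times. There are no boundary terms. Put $\ell=\min(h,b')\le h_*$. Each derivative that falls on $w$, on the vector field, on $\psi^{(j)}(\hat\tau)$ or on $e_{\mathbf h}$ costs at most $C/\ell$. Lemma 2 now bounds (4) by $M\ell^{-k}r_k(h)$. This is at most $M\Gamma_0(b)$ if $\ell=h$, and at most $MW(b')$ if $\ell=b'$.

There are $O(\log^N(1/h))$ tuples with a given $h$. Those with $h\ge n^{-2}$ contribute a logarithmic factor. The others sum to $\lesssim M/n$, since $r_k(h)\le\varepsilon^{k-1}h^\alpha$. This proves the second bound.

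In the last case, take $b'=1$. Every integrand above vanishes outside a set of volume $O(b)$, by Lemma 1. Its $L^2(dx)$ norm therefore gains a factor $b^{1/2}$. Finally, $W(1)\le\Gamma_0(b)$ and $n^{-1}\le b^{1/2}\Gamma(b)$. ∎

### A.4 Comparing the exponents

Call an exponent *admissible* if it is at least $\gamma$ and, in the case $\min(\gamma_2,\gamma_3)>1/2$, also exceeds $1/2$. In particular $\gamma_2$, $\gamma_3$ and every number above $1/2$ are admissible.

**Lemma 4.** *There is an admissible $\gamma'$ such that, for $\varepsilon\le b\le1$, we have $\Gamma_0(b),W(b)\le1$ and*

$$b^\alpha\Gamma_0(b)\le n^{-\gamma'},\qquad b^{1/2}\Gamma_0(b)^2\le n^{-\gamma'},\qquad b^{2\alpha-1}W(b)\le n^{-\gamma'}.$$

*Proof.* The bounds by one follow from $r_k\le\lambda_k^{k\alpha}\le\varepsilon^k$. Fix $k\ge2$ and put $\theta=1-1/k$. By the exponent of $n^{-t}$ we mean $t$.

*Step 1: $\lambda_k^{k\alpha}$ and $\lambda_k^{\alpha+k(\alpha-1)}$ have admissible exponents.* For any $t\ge4\alpha\theta$, the exponent of $\lambda_k^t$ is $t/(2\alpha+d\theta)\ge\gamma_2$, because $\theta\ge1/2$. This covers $t=k\alpha$, since $k\ge4\theta$.

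Now let $t=\alpha+k(\alpha-1)$. Suppose $2\alpha(k-1)\ge k^2$. Since $(k-2)(k-3)\ge0$, we get $\alpha(k^2-3k+4)\ge k^2$, which is equivalent to $t\ge4\alpha\theta$.

Suppose instead $2\alpha(k-1)<k^2$. Then $k>2\alpha\theta$, so $t\ge(1-\theta)\alpha+\theta\alpha(2\alpha-1)$. Dividing by $2\alpha+d\theta=(1-\theta)2\alpha+\theta D$ bounds the exponent below by a convex combination of $1/2$ and $\gamma_3$ with positive weights. This is admissible.

*Step 2: the first inequality.* It suffices to bound $r_k(\ell)\ell^{\alpha-k}$ on $[\varepsilon,1]$. This is piecewise a power of $\ell$, so we check the endpoints and the breakpoints in the interval.

- At $\ell=\varepsilon$ it is at most $\varepsilon^{2\alpha-1}=n^{-\gamma_3}$.
- At $\ell=\lambda_1\ge\varepsilon$ it is at most $\lambda_1^{2\alpha-1}$, whose exponent exceeds $1/2$.
- At $\ell=\lambda_k$ and $\ell=1$, Step 1 applies.

*Step 3: the second inequality.* It suffices to bound $J(\ell)=r_k(\ell)^2\ell^{1/2-2k}$ on $[\varepsilon,1]$. Put $z=\alpha/D$. The second branch of $r_k$ shows that $J(\varepsilon)$ has exponent at least

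$$z\,(2\alpha+\tfrac12-4\alpha z).\tag{5}$$

When $z\le3/(8\alpha)$, this is at least $z(2\alpha-1)=\gamma_3$.

Suppose $\alpha<3/2$. Then $d\ge3$ implies $z\le3/(8\alpha)$. The bound on $J$ from the second branch decreases in $\ell$, because $\alpha d/D+1/4<2\le k$. So (5) settles this case.

Suppose $\alpha\ge3/2$. The numbers

$$t_1=\frac{3(2\alpha-1)}{8\alpha},\qquad t_2=1-\frac3{4\alpha}$$

are admissible. Indeed, they exceed $1/2$ unless $\alpha=3/2$, where they equal $1/2$ and $\gamma_3\le1/2$.

For $3/(8\alpha)\le z\le1/(2\alpha)$, concavity bounds (5) below by $\min(t_1,t_2)$. For $z\ge1/(2\alpha)$, the first branch gives $J(\varepsilon)\le\varepsilon^{2\alpha-3/2}\le n^{-t_2}$. This handles $\ell=\varepsilon$.

If $\lambda_1\ge\varepsilon$, then $J(\lambda_1)\le\lambda_1^{2\alpha-3/2}=n^{-t_2}$. Next, $J(\lambda_k)=\lambda_k^{2k(\alpha-1)+1/2}\le\lambda_k^{\alpha+k(\alpha-1)}$, since $k(\alpha-1)\ge\alpha-1/2$. Step 1 applies to this, and $J$ decreases beyond $\lambda_k$.

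*Step 4: the third inequality.* The quantity $b^{2\alpha-1-k}\lambda_k^{k\alpha}$ is at most $\lambda_k^{k\alpha}$ if $k\le2\alpha-1$, and at most $\varepsilon^{2\alpha-1}$ otherwise.

Take $\gamma'$ to be the least of the finitely many exponents obtained. ∎

### A.5 Proof of Theorem 1(i)

Replace $\gamma'$ by $\min(\gamma',1/2+\eta)$, which is still admissible. Since $b_0\gtrsim n^{\eta-1/3}$, Lemma 4 gives, for $b_0\le b\le1$,

$$\Gamma(b)\lesssim1,\qquad b^{1/2}\Gamma(b)^2\lesssim n^{-\gamma'},\qquad b^{1/2}\Gamma(b)+b^\alpha W(b)\lesssim n^{-\gamma'/2}.\tag{6}$$

Fix one labeling of the folds. Write $F^\circ=P_{b_0}F$, $G^\circ=P_{b_0}G$, $\Delta F=\hat F-F^\circ$, $\Delta G=\hat G-G^\circ$ and $E_i=\hat I_i-I$. Then

$$\begin{aligned}\hat S-I(F^\circ\otimes G^\circ)={}&I(\Delta F\otimes G^\circ)+I(F^\circ\otimes\Delta G)+E_3(F^\circ\otimes G^\circ)\\&+E_3(\Delta F\otimes G^\circ)+E_3(F^\circ\otimes\Delta G)\\&+I(\Delta F\otimes\Delta G)+E_3(\Delta F\otimes\Delta G).\end{aligned}\tag{7}$$

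For a bounded function $\varphi$, decompose $P_{b_0}\varphi=\sum_{b_0\le b\le1}\varphi_b$, with $\varphi_1=P_1\varphi$ and $\varphi_b=(P_b-P_{2b})\varphi$ for $b<1$. There are $O(\log n)$ terms. If $\varphi$ is bounded in $C^\alpha$, then $|\varphi_b^{(i)}|\le Cb^{\alpha-i}$.

*Step 1: the first line of (7).* Let $V_1^\circ$ be $V_1$ with $G^\circ$ in place of $G$, and define $V_2^\circ$ analogously. Since $\Delta F(y)=E_1(\Lambda(y-\cdot)\otimes1)$, Fubini's theorem gives

$$I(\Delta F\otimes G^\circ)=E_1(P_{b_0}V_1^\circ\otimes1),\qquad I(F^\circ\otimes\Delta G)=E_2(1\otimes P_{b_0}V_2^\circ).$$

By Lemma 1, all three terms thus have the form $E_i(P_{b_0}\varphi\otimes P_{b_0}\psi)$ with $\varphi,\psi$ bounded in $C^\alpha$.

Apply Lemma 3 to each pair of scales $b\le b'$, with $M\asymp b^\alpha b'^\alpha$. The $E^{\rm lin}$ parts are $\lesssim n^{-1/2}$. The $E^{\rm rem}$ parts are

$$\lesssim b^\alpha\Gamma_0(b)+b'^{2\alpha}W(b')+n^{-1}\lesssim n^{-\gamma'}.$$

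*Step 2: the estimated distribution functions.* Decomposing $\Lambda$ in the same way gives $\Delta F=\sum_b\Delta F_b$. For $b<1$, the function $(P_b-P_{2b})\mathbb I_{[0,\infty)}$ is supported in $[-4b,4b]$, and its $i$th derivative is $O(b^{-i})$. Lemma 3 therefore gives

$$\sup_y\|\Delta F_b^{(i)}(y)\|\lesssim b^{1/2-i}\,\Gamma(b),\qquad i\le N+1.\tag{8}$$

For $b=1$ this follows from the general bounds of that lemma. The same estimate holds for $\Delta G$.

*Step 3: the second line of (7).* Apply Lemma 3 to $\Delta F_b\otimes G_{b'}$, using (8). If $b\le b'$, the bound is

$$b^{1/2}\Gamma(b)\,b'^\alpha\{\Gamma(b)+W(b')\}.$$

If $b'<b$, it is at most

$$b^{1/2}\Gamma(b)\,\{b'^\alpha\Gamma(b')+b^\alpha W(b)\}.$$

Both are $\lesssim n^{-\gamma'}$ by (6). The other term on this line is symmetric.

*Step 4: the third line of (7).* Given the pilot, $\Delta F$ and $\Delta G$ are independent. By (6) and (8), $\Delta F_b\otimes\Delta G_{b'}$ satisfies the hypothesis of Lemma 3 with $M\lesssim n^{-\gamma'}$. Since $\Gamma,W\lesssim1$ and $\mu$ is finite, both terms are $\lesssim n^{-\gamma'}$.

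*Step 5: conclusion.* Proposition 1 adds an error $O(b_0^{2\alpha-1})$. If $\varepsilon\ge n^{-1/3}$, its exponent is $\gamma_3-(2\alpha-1)\eta$. Otherwise $\alpha>d\ge3$, and its exponent exceeds $1/2$ for small $\eta$.

Thus $\|\hat S-S\|=O(n^{-\gamma_0})$ for small enough $\eta$. The pilots of all labelings are good except with probability $O(1/n)$. The mass $m$ is bounded below, and $\hat m$ has standard deviation $O(n^{-1/2})$. Clipping bounds the loss on the exceptional events, which proves the claim. ∎

## Appendix B. Proofs for inference and the extension

*Proof of Theorem 2.* The condition on $d$ says that $\min(\gamma_2,\gamma_3)>1/2$, so $\gamma'>1/2$. For small $\eta$, the smoothing bias is also $o(n^{-1/2})$. Only the three $E^{\rm lin}$ terms in Step 1 above remain at order $n^{-1/2}$.

Their test functions are bounded in $C^\alpha$ and converge uniformly to $V_1\otimes1$, $1\otimes V_2$ and $F\otimes G$. Since $\alpha>1$, they converge in $C^1$. The pilot also converges uniformly. By Chebyshev's inequality, we may replace the test functions by their limits, and $\hat q$ by $q$, at cost $o_P(n^{-1/2})$.

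Under cyclic relabeling each fold takes each role once. Hence

$$\hat S-S=(\mathbb E_n-\mathbb E)\big[\omega\nabla H_{\Phi^*}(q)\cdot U\big]+o_P(n^{-1/2}).$$

Direct differentiation gives

$$\nabla H_\Phi(q)\cdot U=\mathbb I\{A=a\}\{\Phi+\partial_1\Phi\,(ZT-\kappa)+\partial_2\Phi\,Z(Y-\tau T)/\kappa\}.$$

The last two terms have conditional mean zero given $(X,A)$, and $I(\Phi^*)=3S$. The delta method applied to $12S/m^3$ now gives $\mathrm{IF}_a$ and shows that it is centered.

To estimate the variance, substitute $\hat q$ for $q$ throughout $\mathrm{IF}_a$. The resulting $F,G,V_1,V_2$ converge uniformly and are bounded in $C^\alpha$, by Lemma 1. They therefore converge in $C^1$. So the estimated influence function converges uniformly, and its sample second moment is consistent.

Finally, $\mathrm{IF}_a\mathrm{IF}_{a'}=0$. The two bounded, centered influence functions are thus uncorrelated, and the central limit theorem applies. ∎

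*Proof of Corollary 1.* A person with score $\bar s(x)$ is encouraged for a fraction $\bar F(\bar s(x))/\int\omega p$ of the budgets, where $\bar F(y)=\int\omega p\,\mathbb I\{\bar s\le y\}$. A group's average take-up is therefore its baseline take-up plus

$$\frac{\int\bar F(\bar s)\,\omega p_a\kappa\,dx}{m\int\omega p\,dx}.$$

The baseline and the denominator are estimated at the root-$n$ rate from sample means.

For the numerator, take $U=(1,ZY,\mathbb I\{A=a\}ZT)$, so that $q=(p,p\bar s,p_a\kappa)$. Use $H_\varphi=q_0\varphi(q_1/q_0)$ in the first copy of (2) and $H_\varphi=q_2\varphi(q_1/q_0)$ in the third. Omit the second copy.

Both functions are homogeneous of degree one and have derivatives of the form used in Lemma 3. Lemma 1 allows signed weights. Proposition 1 and the two preceding proofs therefore apply with $G\equiv1$ and $\Delta G=0$. ∎

## Appendix C. Proofs for the lower bound

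### C.1 Proof of Proposition 2

For small perturbations, the inverse function theorem shows that $f$ is bounded in $C^\alpha$. Also $\partial_vf\ge1/2$ and $0\le f\le1$. This gives membership in $\mathcal P$.

Let $\bar\mu=\mu/m$. This is a product measure, and its marginal distribution function $G_0$ is affine on $[1/4,3/4]$. The rank of $\kappa(x)$ is $w(x)=G_0(x_1)$, so

$$\frac{\rho_a+3}{12}=\iint w(x)\,\mathbb I\{f(x')\le f(x)\}\,d\bar\mu(x)\,d\bar\mu(x').$$

Put $w_Q=G_0(3/8)<1/2$. The reflection preserves $f$ and $\bar\mu$ on $Q$, and changes the sign of $w-w_Q$. We may therefore replace $w(x)$ by $w_Q$ when $x\in Q$.

Since $f$ has no atoms, pairs in $Q\times Q$ contribute $w_Q\bar\mu(Q)^2/2$. Pairs in $Q^c\times Q^c$ do not involve $f|_Q$. The mixed pairs contribute a constant plus $\int_Q\Psi(f)\,d\bar\mu$, where

$$\Psi(t)=\int_{Q^c}(w_Q-w)\,\mathbb I\{f\le t\}\,d\bar\mu.$$

Outside $Q$, $\{f\le t\}=\{v\le t+\zeta(u)\vartheta(t)\}$. Also $\int_Q(w_Q-w)\mathbb I\{v\le t\}\,d\bar\mu=0$. Hence

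$$\Psi(t)=(w_Q-\tfrac12)\,G_0(t)+\vartheta(t)\,\frac{\int(w_Q-w)\zeta\,du}{\int\omega\,dx}.$$

Both coefficients are negative. On $Q$, the density of $\bar\mu$ is constant and $f$ takes values in $[1/4,3/4]$, where $G_0$ is affine. The formula follows. ∎

### C.2 Proof of Theorem 1(ii)

We use Le Cam's method. Suppose two priors give values of $\rho_a$ that lie on opposite sides of an interval of length $\Delta$, and their data distributions are within $1/2$ in total variation. Then the minimax absolute error is at least $\Delta/8$. Below, $c$ is a sufficiently small constant.

Fix a smooth, reflection-invariant $\chi\ge0$ supported in the interior of $Q\cap\{0.4\le v\le0.6\}$, and equal to one on a reflection-invariant box $Q_0$.

Fix a smooth bump $\phi$ supported inside the unit cube, with $|\phi|\le1$. Choose it odd about the center in the second coordinate, with $|\phi|=1$ on at least three quarters of the cube.

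Place $\asymp h^{-d}$ disjoint cubes of side $h$ in the half of $Q_0$ where $x_1<3/8$. Let $C_j$ be the union of the $j$th cube and its mirror image. Let $\phi_j$ be the rescaled bump on that cube plus its mirror image. Then $\int\phi_j=\int v\phi_j=0$.

Outcome probabilities in (3) lie in $[1/4,1/2]$. Adding a function $g$ to $f$ therefore multiplies the likelihood of one observation by $1+\ell_g(O)$. Here $\ell_g$ is linear in $g$, has conditional mean zero given $X$, and satisfies $|\ell_g|\le C|g(X)|$.

*The bound $n^{-1/2}$.* Take $\vartheta=0$, and compare $f=v$ with $f=v+cn^{-1/2}\chi$ on $Q$. The $\chi^2$ divergence is at most $e^{Cc^2}-1$. By Proposition 2 the separation is of order $n^{-1/2}$.

*The bound $n^{-\gamma_2}$.* Take $\vartheta(t)=ct^2$ on $[0.35,0.65]$, cut off smoothly outside, and let $h=n^{-2/(4\alpha+d)}$. Compare $f=v$ with $f=v+ch^\alpha\sum_j\theta_j\phi_j$ on $Q$, where the $\theta_j$ are independent random signs.

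Let $s_j=\mathbb E\,\ell_{ch^\alpha\phi_j}^2\le Cc^2h^D$, and let $\theta'$ be an independent copy of $\theta$. One plus the $\chi^2$ divergence equals

$$\mathbb E\Big(1+\sum_j\theta_j\theta_j's_j\Big)^n\le\prod_j\cosh(ns_j)\le\exp(Cc^4n^2h^{4\alpha+d})=e^{Cc^4}.$$

For every choice of signs, $\int_Q(f-v)=0$ and $\int_Q(f^2-v^2)\asymp h^{2\alpha}$. The separation is of order $h^{2\alpha}=n^{-\gamma_2}$.

*The bound $n^{-\gamma_3}(\log n)^{1-2\alpha}$.* Let $h=n^{-1/D}$, $J=\lceil\log_2n\rceil$ and $\xi=ch^\alpha/J$. Take $\vartheta(t)=c\,\xi^\alpha\cos(\pi t/\xi)$ on $[0.35,0.65]$, cut off smoothly outside. On $Q$, set

$$f=v+c\,\xi^\alpha\chi\sin(\pi v/\xi)+\xi\sum_j\theta_j\phi_j,\qquad\theta_j\in\{0,\dots,J\}.$$

Both $\vartheta$ and $f-v$ have $C^\alpha$ norm $O(c)$.

Under both priors the $\theta_j$ are independent. The first gives mass $2^{1-J}\binom Ji$ to each even $i$, and the second gives this mass to each odd $i$. Their moments of order less than $J$ agree, because a $J$th finite difference annihilates polynomials of lower degree.

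*Separation.* The integral $\int_Qf$ does not depend on $\theta$. On $C_j$, write $y=\pi v/\xi$, $\Theta=\pi\theta_j\phi_j$ and $\iota=\pi c\,\xi^{\alpha-1}$. Then

$$\cos(\pi f/\xi)=\cos(y+\Theta+\iota\sin y)=\cos(y+\Theta)-\frac\iota2\cos\Theta+\frac\iota2\cos(2y+\Theta)+O(\iota^2).$$

The function $e^{\mathrm i\Theta}-1$ is supported inside $C_j$, and its $r$th derivative in $v$ is $O((J/h)^r)$. Integrate by parts $r$ times. The integrals of $\cos(y+\Theta)$ and $\cos(2y+\Theta)$ over $\bigcup_jC_j$ then differ from their values at $\theta=0$ by

$$O\big((J\xi/h)^r\big)=O\big(h^{r(\alpha-1)}\big).$$

For $r>\alpha$ this is $o(\iota)$. Proposition 2 gives, uniformly in $\theta$,

$$\rho_a=\text{const}+\frac{\pi c_2c^2}2\,\xi^{2\alpha-1}\Big\{\sum_j\int_{C_j}\cos(\pi\theta_j\phi_j)\,dx+o(1)\Big\}.$$

The cosine equals $(-1)^{\theta_j}$ on three quarters of $C_j$. Each integral is therefore at least $|C_j|/2$ under the even prior and at most $-|C_j|/2$ under the odd prior. Since $\sum_j|C_j|\asymp1$, the separation is of order $\xi^{2\alpha-1}$.

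*Indistinguishability.* Condition on the covariates, and let $n_j$ be the number of observations in $C_j$. Relative to $\theta=0$, their likelihood ratio is $\prod_i\{1+\theta_j\ell_{\xi\phi_j}(O_i)\}$.

Expand this product. Terms indexed by different subsets of observations are orthogonal. Subsets of size less than $J$ have the same coefficient under both priors. The squared $L^2$ distance between the two mixture likelihood ratios is therefore at most

$$\sum_{k\ge J}\binom{n_j}k(CJ\xi)^{2k}.$$

We have $\mathbb E\binom{n_j}k\le(2nh^d)^k$, $J\xi=ch^\alpha$ and $nh^D=1$. So the expectation of this sum is at most $\sum_{k\ge J}(C'c^2)^k\le4^{-J}$.

Given the covariates, the different sets $C_j$ carry independent data under both mixtures. The total variation distance is thus at most $h^{-d}2^{-J}\le n^{d/D-1}$, which tends to zero.

Le Cam's method gives a lower bound of order $\xi^{2\alpha-1}\asymp n^{-\gamma_3}(\log n)^{1-2\alpha}$. The largest of the three bounds is at least a third of their sum, which completes the proof. ∎
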